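# Two Attacks Are Necessary and Sufficient for Local Knowledge Transferability

Claude

*Autonomous unpublished manuscript*

## Abstract

Liang et al. (2021) connect adversarial and knowledge transferability through an identity that involves the whole sequence of mutually orthogonal attacks on a model. Their practical metrics keep only the first attack. We determine how many attacks are really needed.

Let the target be a generic smooth map $\mathbb R^n\to\mathbb R^d$ with $2\le d<n$, and suppose its first attack transfers perfectly to a smooth source on an open set. We prove that the source needs at least $n-1$ outputs in order to miss any input direction that the target uses. Below this width, *every* perturbation transfers. The bound is exact: every analytic target of rank at least two admits, locally, a source with $n-1$ outputs that has the same first attack and from which no head recovers the target. Transfer of a second attack excludes such sources at every width. Finally, the recovery is necessarily local. A source can share all attacks with the target while no head explains more than an arbitrarily small fraction of the target's variance.

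## 1 Introduction

Running an attack is much cheaper than fine-tuning a model, so it is tempting to choose a pre-trained model by testing whether attacks transfer to it. Liang et al. (2021) gave this idea a theoretical basis. For small perturbations, the best attack on a model is the top right singular vector of its Jacobian. They treat the other singular vectors as *generalized attacks*, and express the distance between the Jacobians of two models through the transfer of all these attacks. They then pass from Jacobians to function values. Their metrics $\alpha_1,\alpha_2$ retain the first attack, which has the largest weight in the identity.

At a single input, this truncation can lose nearly everything. If the target's Jacobian has singular values $\sigma_1\ge\dots\ge\sigma_d$, then $k$ perfectly transferring attacks can leave a mismatch of $(\sum_{i>k}\sigma_i^2)^{1/2}$. However, a Jacobian cannot be chosen independently at each input. Transfer on a region is a system of differential equations for the source, and it may force much more. This leads us to ask:

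> *How many attacks must transfer before the source is forced to contain what the target knows?*

**Technical Contributions.** We answer this question exactly for generic smooth targets.

- We prove a lower bound of $n-1$ on the width of any source that receives the first attack perfectly but misses a direction used by the target (Theorem 3.1).
- We construct a matching example of width $n-1$, with mismatch $\sigma_2$ (Theorem 3.2).
- We prove that $\sigma_2$ is the worst mismatch at any width, and that a second attack reduces it to zero (Theorem 3.3).
- We prove a width lower bound of order $n/d$ for almost every one-hidden-layer network with $n$ hidden units (Theorem 3.4).
- We show that agreement of all the attacks still yields no affine or global head, even if $\alpha_2$ is also taken into account (Theorem 3.5).

**Related Work.** The closest result is Theorem 3.1 of Liang et al. (2021), the identity described above. Tramèr et al. (2017) and Demontis et al. (2019) explain attack transfer by model similarity, and Srinivas and Fleuret (2018) transfer knowledge by matching Jacobians. Berardino et al. (2017) compare representations through their extremal sensitivity directions. Recent work compares or aligns representations using the whole matrix $Df^\top Df$ or its average (Cayco-Gajic and Pellegrino, 2026; Yavari and Zamani Esfahlani, 2026; Syrota et al., 2026). We use one or two eigenvectors of this matrix and none of its eigenvalues. To our knowledge, the width threshold and the sufficiency of two attacks are new.

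The tools are classical. Counting Taylor coefficients below a critical dimension, and applying the Cauchy–Kovalevskaya theorem at that dimension, is the strategy used for local isometric embeddings (see Gromov and Rokhlin, 1970). The heads that arise in our proofs are horizontally conformal submersions (Baird and Wood, 2003). Theorem 3.5 uses the embedding theorem of Nash (1956).

## 2 Adversarial Transferability and Local Knowledge Transferability

**Notation.** Throughout, $2\le d<n$, and smooth means $C^\infty$. The *target* is a smooth map $f:\Omega\to\mathbb R^d$ on an open set $\Omega\subseteq\mathbb R^n$. A *source* of *width* $m$ is a smooth map $g:U\to\mathbb R^m$ on an open set $U\subseteq\Omega$. The Jacobian $Df$ is a $d\times n$ matrix. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_F$ for the Frobenius norm.

**Adversarial Attacks.** We work in the small-perturbation regime of Liang et al., with Euclidean adversarial losses. Losses given by positive definite matrices reduce to this case by a linear change of outputs. Let $\sigma_i(x)$ and $v_i(x)$ be the descending singular values and the right singular vectors of $Df(x)$. The $i$th attack on $f$ is $v_i$. The first attack moves the two outputs in the directions
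$$u=Df\,v_1/\sigma_1,\qquad w=Dg\,v_1/|Dg\,v_1|.$$
For a data distribution $\mathcal D$, the two metrics of Liang et al. are
$$\alpha_1^{f\to g}=\mathbb E_{\mathcal D}\frac{|Dg\,v_1|}{\|Dg\|},\qquad \alpha_2^{f\to g}=\big\|\mathbb E_{\mathcal D}[uw^\top]\big\|_F ,$$
with the convention $0/0=0$.

**Definition 1 (Transfer of $k$ Attacks).** The first $k$ attacks *transfer on $U$* if the following holds at a dense set of points of $U$. For each $i\le k$, the vector $v_i$ maximizes $|Dg\,\zeta|$ over unit vectors $\zeta\perp v_1,\dots,v_{i-1}$, and the maximum is positive.

In particular, the first attack transfers on $U$ if $\alpha_1^{f\to g}=1$ and the support of $\mathcal D$ contains $U$.

**Knowledge Transferability.** The *local mismatch* is
$$\operatorname{err}(x)=\min_{W\in\mathbb R^{d\times m}}\|Df(x)-W\,Dg(x)\|_F .$$
It equals the Frobenius norm of $Df$ on $\ker Dg$. It is the pointwise version of the gradient matching distance of Liang et al., which uses a single $W$ for all inputs.

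Call $x$ *regular* if $Dg$ has constant rank near $x$. Regular points form a dense open subset of $U$. By the constant rank theorem, $\operatorname{err}$ vanishes near a regular point exactly when $f=\pi\circ g$ near that point for some smooth head $\pi$.

Globally, we use the relative loss of the best measurable head,
$$\mathcal L_{\mathcal D}(f\mid g)=\inf_\pi\frac{\mathbb E_{\mathcal D}|f-\pi\circ g|^2}{\mathbb E_{\mathcal D}|f-\mathbb E_{\mathcal D}f|^2}\in[0,1].$$
Lower bounds on $\mathcal L_{\mathcal D}$ apply in particular to affine heads.

**Generic Targets.** Some targets have to be excluded. A linear target and its rank-$k$ truncation share $k$ attacks and have $\operatorname{err}^2=\sum_{i>k}\sigma_i^2$. Put $N=n^3$, and let $j^Nf(x)$ be the vector of Taylor coefficients of $f$ at $x$ of order at most $N$. Appendix B.1 provides a nonzero polynomial $\mathcal P$ in these coefficients, depending only on $n$ and $d$.

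**Definition 2 (Generic Target).** The target is *generic* if $\mathcal P(j^Nf(x))\ne0$ for a dense set of $x\in\Omega$.

A *network* will mean a map $W_2\,s(W_1x+\beta)$, where the activation $s$ is real analytic, is not a polynomial, and has $s'>0$. Sigmoid, tanh and softplus all qualify.

**Proposition 2.1.** *For every smooth $f_0$, the target $f_0+p$ is generic for almost every polynomial map $p$ of degree at most $N$. Almost every network with at least $\binom{N+n}{n}$ hidden units is generic.*

**Problem of Interest.** Given a generic target, we seek the largest local mismatch among sources of width $m$ to which $k$ attacks transfer. The source is not assumed generic, and it may be designed with full knowledge of the target.

## 3 Theoretical Analysis

**Theoretical Analysis Overview.** Subsections 3.1–3.3 establish the following worst-case values of $\operatorname{err}$ at regular points, for generic analytic targets. The upper bounds do not need analyticity.

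| | $d\le m\le n-2$ | $m\ge n-1$ |
|---|---|---|
| one attack transfers | $0$ | $\sigma_2$ |
| two attacks transfer | $0$ | $0$ |

Subsection 3.4 treats networks of ordinary size. Subsection 3.5 shows that the conclusions cannot be made global. All proofs are in the supplementary material.

### 3.1 Below Width $n-1$, One Attack Controls All Perturbations

**Theorem 3.1.** *Let $f$ be generic, let $m\le n-2$, and suppose the first attack transfers on $U$. Then at every point of $U$,*
$$\|Dg\|\,|Df\,\zeta|\ \le\ \|Df\|\,|Dg\,\zeta|\qquad\text{for all }\zeta\in\mathbb R^n. \tag{1}$$
*In particular, $\operatorname{err}(x)=0$ wherever $Dg(x)\ne0$.*

**Interpretation of Theorem 3.1.** Measured against each model's own best attack, every perturbation hurts the source at least as much as it hurts the target. Taking $\zeta=v_i$ shows that the $i$th generalized transferability $|Dg\,v_i|/\|Dg\|$ is at least $\sigma_i/\sigma_1$, which is its value when $g=f$. So the first entry of this vector, once it equals one, controls all the others. Conversely, (1) with $\zeta=v_1$ gives back transfer of the first attack wherever both Jacobians are nonzero.

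### 3.2 At Width $n-1$, One Attack Is Not Enough

**Theorem 3.2.** *Let $f$ be analytic near $x_0$, with $\sigma_1(x_0)>\sigma_2(x_0)>0$. Near $x_0$ there is an analytic source $g$ of width and rank $n-1$ such that:*

1. *at every point, $f$ and $g$ have the same best attack, which is unique up to sign;*
2. *$\operatorname{err}(x_0)=\sigma_2(x_0)$;*
3. *for the uniform distributions $\mathcal D_\varepsilon$ on suitable cubes shrinking to $x_0$, we have $\alpha_1=1$ and $\alpha_2\to1$ in both directions, while*
$$\mathcal L_{\mathcal D_\varepsilon}(f\mid g)\ \longrightarrow\ \frac{\sigma_2(x_0)^2}{\sum_i\sigma_i(x_0)^2}.$$

**Interpretation of Theorem 3.2.** Padding with zeros gives such a source at every width $m\ge n-1$. The example exists for the generic polynomials and networks of Proposition 2.1. Hence the bound $n-2$ in Theorem 3.1 cannot be raised by even one.

### 3.3 Two Attacks Are Enough at Every Width

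**Theorem 3.3.** *Let $f$ be generic and let $g$ have any width. If the first attack transfers on $U$, then $\operatorname{err}\le\sigma_2$ at every regular point. If the first two attacks transfer on $U$, then $f$ is a smooth function of $g$ near every regular point.*

**Interpretation of Theorem 3.3.** The source in Theorem 3.2 is the worst possible. One attack leaves at most one input direction unaccounted for, and the second attack removes it. The number of attacks needed is therefore two, whereas a linear target of rank $d$ needs all $d$.

### 3.4 A Width Lower Bound for Networks of Ordinary Size

Proposition 2.1 requires very wide networks. A different argument handles small ones, at the cost of a factor of about $d$ in the threshold.

**Theorem 3.4.** *Let $m\ge d$ and $q=d+(m-d+2)(d-1)$, so that $q\le md$. Suppose that $n$ and the number of hidden units are both at least $q$. Then almost every network $f$ has the following property: every source of width at most $m$ to which the first attack transfers on an open set $U$ satisfies (1) on $U$.*

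For example, with $3072$ inputs, $3072$ hidden units and $10$ outputs, this covers all sources of width at most $348$.

### 3.5 Shared Attacks Do Not Give a Global Head

**Theorem 3.5.** *Suppose that under $\mathcal D$ the output $f(x)$ is bounded and has a density, and that $\sigma_1>\sigma_2$ almost surely. For every $\eta>0$ there is a source $g$ on $\Omega$, of width $d(3d+13)/2$, such that:*

1. *$Dg^\top Dg$ is a positive multiple of $Df^\top Df$ at every point, so all generalized attacks coincide and $\alpha_1=1$ in both directions;*
2. *$\alpha_2^{f\to g}=\alpha_2^{g\to f}$ is within $\eta$ of $\alpha_2^{f\to f}$;*
3. *$\mathcal L_{\mathcal D}(f\mid g)\ge1-\eta$.*

**Interpretation of Theorem 3.5.** Up to $\eta$, the two metrics rate this source as they rate the target itself, yet it is almost useless for fine-tuning. This does not contradict the identity of Liang et al., which also involves the magnitudes of the Jacobians. It shows that no guarantee for a global head follows from the two metrics being close to their self-transfer values.

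## 4 Conclusion

For a generic smooth target, two transferring attacks force local knowledge transfer. One attack does so exactly when the source has at most $n-2$ outputs. Neither statement extends to a global head.

Our lower bounds concern exact transfer between smooth models. They give no rate for $\alpha_1<1$ and do not cover ReLU networks. For networks of ordinary size, we have placed the threshold only between roughly $n/d$ and $n-1$.

---

# Supplementary Material

**Contents Summary**

- Section A: Proof of Proposition 2.1.
- Section B: Proofs of Theorems 3.1 and 3.3 (B.1), Theorem 3.2 (B.2), Theorem 3.4 (B.3) and Theorem 3.5 (B.4).
- Section C: An auxiliary lemma.

Throughout, $T=\binom{N+n}{n}$. We fix $\beta_0\in\mathbb R$ with $s^{(l)}(\beta_0)\ne0$ for all $l\ge0$. Such a point exists because each derivative of $s$ has only countably many zeros.

## A Proofs in Section 2

*Proof of Proposition 2.1.* We use only that $\mathcal P\ne0$. For each $x$, the map $p\mapsto j^N(f_0+p)(x)$ is an affine bijection, so $\mathcal P$ is nonzero at its value for almost every $p$. By Fubini's theorem, for almost every $p$ this holds at almost every $x$.

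The Taylor polynomial at $0$ of $s(\langle a,x\rangle+\beta_0)$ is $\sum_{l\le N}s^{(l)}(\beta_0)\langle a,x\rangle^l/l!$. Rescaling $a$ separates the degrees, and $l$th powers of linear forms span the homogeneous polynomials of degree $l$. So $T$ suitable units give a basis of the polynomials of degree at most $N$. Hence $\mathcal P(j^Nf(x))$ is a nonzero analytic function of the weights and $x$. Its zero set is null, and Fubini's theorem applies again. ∎

## B Proofs in Section 3

### B.1 Proofs of Theorems 3.1 and 3.3

We need three lemmas. The first gives a normal form for the source. The second shows that a system with too many independent equations constrains the target. The third shows that each possible failure of the theorems produces such a system.

**Lemma B.1 (Normal Form).** *Suppose the first attack transfers on $U$. Let $x_0$ be a regular point at which $Dg$ has rank $r$, $Df$ has rank $d$, and $\sigma_1>\sigma_2$. Near $x_0$,*
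$$Dg^\top Dg=Dh^\top G(h)\,Dh,$$
*where $h$ is a submersion to $\mathbb R^r$ and $G$ is a smooth positive definite matrix function of $r$ variables.*

*If $\operatorname{err}=0$ near $x_0$, we can take $h=(f,\phi)$. Write $G^{-1}=\begin{pmatrix}C&B^\top\\B&*\end{pmatrix}$ with $C$ of size $d\times d$. Then*
$$Cu-\langle u,Cu\rangle u=0,\qquad \langle u,Cu\rangle\,D\phi\,v_1-\sigma_1Bu=0. \tag{2}$$
*Moreover, (1) holds wherever $C$ is a scalar matrix.*

*Proof.* By the constant rank theorem, $g=\iota\circ h$ locally, with $h$ a submersion and $\iota$ an immersion. Put $G=D\iota^\top D\iota$. If $\operatorname{err}=0$, then $f=\pi\circ h$ with $\pi$ a submersion. Completing $\pi$ to a coordinate system gives $h=(f,\phi)$.

Let $\mu=\|Dg\|^2>0$. By continuity, transfer of the first attack gives, at all points near $x_0$,
$$Dh^\top G\,Dh\,v_1=\mu v_1=(\mu/\sigma_1)\,Dh^\top(u,0).$$
Since $Dh^\top$ is injective, $Dh\,v_1=(\mu/\sigma_1)G^{-1}(u,0)$. The first block says that $Cu=\gamma u$ with $\gamma=\sigma_1^2/\mu$. The second block gives the other equation in (2).

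Suppose $C=\gamma I$. Put $z=Dh\,\zeta$ and $z_1=Df\,\zeta$. By Cauchy–Schwarz,
$$|z_1|^4=\langle z,(z_1,0)\rangle^2\le(z^\top Gz)(z_1^\top Cz_1)=\gamma\,|Dg\,\zeta|^2|z_1|^2 .$$
This is (1). ∎

We use the following facts from Chapter 2 of Bochnak et al. (1998). Derivatives of smooth semialgebraic maps are semialgebraic. The image of a semialgebraic set under a coordinate projection is semialgebraic and has no larger dimension; the dimensions are equal if the projection is injective on the set. A semialgebraic set of positive codimension lies in the zero set of a nonzero polynomial.

Consider an unknown map $z$ from $\mathbb R^n$ to $\mathbb R^p$. Let $f$ consist of $d$ specified components of $z$, and let $h$ consist of $r$ specified components, with overlap allowed. Assume $r\le n-1$ and $d\le p\le d+r$. Let $E(Z,G)$ be a smooth semialgebraic map on an open semialgebraic set of pairs $(Z,G)$, where $Z$ is $p\times n$ and $G$ is symmetric $r\times r$. Its *symbol* in a direction $\xi\in\mathbb R^n$ is the linear map
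$$\mathbb R^p\ni c\ \longmapsto\ \tfrac{d}{dt}E(Z+t\,c\,\xi^\top,G)\big|_{t=0}.$$

**Lemma B.2 (Counting Taylor Coefficients).** *For each such system there is a nonzero polynomial $\mathcal P_E$ with the following property. Suppose smooth maps $z$ and $G$ satisfy $E(Dz,G\circ h)=0$ near $x_0$, and the symbol at $x_0$ has rank at least $p-d+1$ for some $\xi$. Then $\mathcal P_E(j^Nf(x_0))=0$.*

*Proof.* Put $\ell=p-d+1$, so $1\le\ell\le n$. The $\ell\times\ell$ minors of the symbol are homogeneous polynomials of degree $\ell$ in $\xi$. One of them is therefore nonzero at some $\xi\in\{0,\dots,n\}^n\setminus\{0\}$. There are finitely many choices of such a $\xi$ and a minor. It suffices to treat one choice and multiply the resulting polynomials.

Take linear coordinates $(t,y)$ centered at $x_0$, with $t=\langle\xi,x-x_0\rangle$. The minor selects $\ell$ equations $E'$ and a splitting $z=(z',z'')\in\mathbb R^\ell\times\mathbb R^{d-1}$ for which $\partial E'/\partial z'_t$ is invertible.

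Let $\mathcal S$ be the set of coefficient vectors $\big(j^Nz(x_0),\,j^NG(h(x_0))\big)$ for which $E$ is defined, this matrix is invertible, and all derivatives of $E'(Dz,G\circ h)$ of order at most $N-1$ vanish at $x_0$. By the chain rule, $\mathcal S$ is semialgebraic.

We claim that a point of $\mathcal S$ is determined by the following coordinates:

- the coefficients of $z''$ and of $G$;
- the coefficients of $z'$ that involve no $t$-derivative;
- the vector $z'_t(x_0)$.

To see this, apply $\partial_t^i\partial_y^\gamma$ to $E'$, where $1\le i+|\gamma|\le N-1$. The result is $(\partial E'/\partial z'_t)\,\partial_t^{i+1}\partial_y^\gamma z'$ plus other terms. Every derivative of $z'$ in those terms has either smaller total order, or the same total order and at most $i$ derivatives in $t$. Induction on the total order, and then on the number of $t$-derivatives, proves the claim.

A function of at most $n-1$ variables has at most $T'=\frac{n}{N+n}T$ Taylor coefficients of order at most $N$. Since $\ell\le n\le T'$,
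$$\dim\mathcal S\le(d-1)T+\Big(\ell+\tbinom{r+1}{2}\Big)T'+\ell\le(d-1)T+n^2T'<dT,$$
where the last step uses $N=n^3$. The possible vectors $j^Nf(x_0)\in\mathbb R^{dT}$ lie in a projection of $\mathcal S$, which thus has positive codimension. ∎

We now describe the systems. Write
$$F=Df,\qquad A=Dh,\qquad Q=F^\top F,\qquad M=A^\top GA,\qquad \lambda_i=\sigma_i^2.$$
We restrict to $G\succ0$ and to matrices $F$ with $d$ distinct positive singular values. Fix the signs of $v_1$ and $v_2$ by requiring a chosen coordinate of each to be positive. There are finitely many such choices, and for each of them $\sigma_1,v_1,v_2,u$ are smooth semialgebraic functions of $F$. Put
$$P_i=I-v_iv_i^\top,\qquad E_i=P_iMv_i .$$
The equation $E_i=0$ says that $Mv_i=\mu_iv_i$ for some $\mu_i$.

**Lemma B.3 (Ranks of the Symbols).** *Let $A$ have rank $r$. In each case below, the symbol has rank at least $p-d+1$ for some $\xi$.*

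- **(a)** *The unknown is $z=(f,h)$, the system $E_1=0$ holds with $\mu_1>0$, $r\le n-2$, and $\ker A\not\subseteq\ker F$.*
- **(b)** *The unknown is $z=(f,h)$, the system $E_1=E_2=0$ holds with $\mu_1,\mu_2>0$, $r=n-1$, and $\ker A\not\subseteq\ker F$.*
- **(c)** *The unknown is $z=h=(f,\phi)$, the system (2) holds, $r\le n-1$, and $C$ is not scalar.*

*Proof.* In (a) and (b) we have $p=d+r$, so we need rank $r+1$. Vary $F$ by $a\xi^\top$ and $A$ by $b\xi^\top$. The vectors $e=F^\top a$ and $c=A^\top Gb$ range freely over the row spaces $\operatorname{row}F$ and $\operatorname{row}A$, and
$$\dot Q=e\xi^\top+\xi e^\top,\qquad \dot M=c\xi^\top+\xi c^\top.$$
First-order perturbation of a simple eigenvector gives
$$\dot v_i=(\lambda_i-Q)^{-1}P_i\dot Qv_i,\qquad \dot E_i=P_i\dot Mv_i-(\mu_i-M)\dot v_i,$$
where the inverse is taken on $v_i^\perp$. Hence
$$\dot E_i=L_i(c)-S_iL_i(e), \tag{3}$$
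where
$$L_i(c)=P_i\big(\langle\xi,v_i\rangle c+\langle c,v_i\rangle\xi\big),\qquad S_i=(\mu_i-M)(\lambda_i-Q)^{-1}\ \text{ on }v_i^\perp .$$
Let $K=\ker A$. Note that $\mu_i>0$ implies $v_i\in\operatorname{row}A=K^\perp$.

*Case (a).* Since $K\not\subseteq\ker F$ and $K\perp v_1$, there is $y\in\operatorname{row}F\cap v_1^\perp$ whose projection $y_K$ onto $K$ is nonzero. Since $\dim K\ge2$, there is a unit vector $\kappa\in K$ orthogonal to $y_K$. Take $\xi=v_1+\kappa$.

Then $L_1(c)=P_1c+\langle c,v_1\rangle\kappa$. This maps $\operatorname{row}A$ onto the $r$-dimensional space $(\operatorname{row}A\cap v_1^\perp)\oplus\mathbb R\kappa$. Now take $e=(\lambda_1-Q)y$, which lies in $\operatorname{row}F\cap v_1^\perp$. We get $S_1L_1(e)=(\mu_1-M)y$. Its projection onto $K$ is $\mu_1y_K\notin\mathbb R\kappa$. By (3), the rank is at least $r+1$.

*Case (b).* Here $K=\mathbb R\kappa$ for a unit vector $\kappa\perp v_1,v_2$ with $F\kappa\ne0$. Put $\rho=(\mu_1-\mu_2)/(\lambda_1-\lambda_2)$.

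We first show that $S_2\ne\rho I$. Otherwise $\mu_2-M=\rho(\lambda_2-Q)$ on $v_2^\perp$, and both sides vanish on $v_2$, so $M=\rho Q+\tau I$ for some $\tau$. Since $\ker F\ne0$ and $M\succeq0$, we have $\tau\ge0$. Then $0=\kappa^\top M\kappa=\rho|F\kappa|^2+\tau$ forces $\rho\le0$. This gives the contradiction
$$\mu_1=\rho\lambda_1+\tau\le\rho|F\kappa|^2+\tau=0 .$$

By avoiding three proper subspaces of $v_2^\perp$ and rescaling, choose $\xi\perp v_2$ with
$$\langle\xi,v_1\rangle=1,\qquad\langle\xi,\kappa\rangle\ne0,\qquad S_2\xi\ne\rho\xi .$$
The map $L_1$ is injective on $\operatorname{row}A=\kappa^\perp$. Indeed, the $\kappa$-component of $L_1(c)=0$ gives $\langle c,v_1\rangle=0$, and then $c=0$. So the $E_1$-part of the symbol has rank $n-1$.

For $(e,c)=(v_2,\rho v_2)$, formula (3) gives $\dot E_1=\rho v_2-S_1v_2=0$ and $\dot E_2=\rho\xi-S_2\xi\ne0$. So the full symbol has rank at least $n=r+1$.

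*Case (c).* Here $p=r$, so we need rank $r-d+1$. Take $\xi=v_1$ and put $\gamma=\langle u,Cu\rangle>0$. Varying $D\phi$ by $b\xi^\top$ leaves the first expression in (2) unchanged and changes the second by $\gamma b$. This gives rank $r-d$.

Varying $F$ by $a\xi^\top$ with $a\perp u$ gives $\dot u=\sigma_1(\lambda_1-FF^\top)^{-1}a$, which ranges over all of $u^\perp$. The first expression in (2) then changes by $(C-\gamma)\dot u$. The matrix $C-\gamma$ is nonzero and annihilates $u$, so this change is nonzero for some $a$. This adds one to the rank. ∎

**The polynomial $\mathcal P$.** Take the product of the polynomials $\mathcal P_E$ over the finitely many systems in Lemma B.3, with all admissible ranks $r$ and all sign choices. Multiply it by the determinant of $FF^\top$ and by the discriminant of its characteristic polynomial. The result is $\mathcal P$.

*Proof of Theorems 3.1 and 3.3.* Let $U'$ be the set of regular points where $\mathcal P(j^Nf)\ne0$. It is open and dense in $U$. The attacks are continuous up to sign on $U'$, and the rank $r$ of $Dg$ is locally constant there. So the conditions of Definition 1 hold at every point of $U'$. In the normal form of Lemma B.1, each transferring attack gives $E_i=0$ with $\mu_i>0$. We distinguish three values of the rank.

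- Suppose $r\le n-2$. Lemmas B.2 and B.3(a) give $\ker Dg\subseteq\ker Df$ at the point, and likewise at all nearby points. So we may take $h=(f,\phi)$. Lemmas B.2 and B.3(c) show that $C$ is scalar, and Lemma B.1 gives (1).
- Suppose $r=n-1$. The kernel of $Dg$ is spanned by a unit vector $\kappa\perp v_1$, so $\operatorname{err}=|Df\,\kappa|\le\sigma_2$. If two attacks transfer, Lemmas B.2 and B.3(b) give $\operatorname{err}=0$.
- Suppose $r=n$. Then $\operatorname{err}=0$ trivially.

If $m\le n-2$, only the first case occurs, and (1) extends from $U'$ to $U$ by continuity. This proves Theorem 3.1. The function $\operatorname{err}$ is continuous on the set of regular points, so the bounds on it extend from $U'$ to that set. This proves Theorem 3.3. ∎

### B.2 Proof of Theorem 3.2

Choose orthonormal coordinates with $x_0=0$, $v_1(0)=e_1$ and $v_2(0)=e_n$. The field $v_1$ is analytic near $0$. Define the $(n-1)\times n$ matrix $A_0$ by
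$$A_0x=(x_1,\,x_2/2,\dots,x_{n-1}/2).$$
We solve
$$(I-v_1v_1^\top)\,Dg^\top Dg\,v_1=0. \tag{4}$$
The left side is orthogonal to $v_1$. So near $0$, equation (4) is equivalent to its last $n-1$ coordinates. This is a system of $n-1$ equations in $n-1$ unknown functions, and it holds at $x=0$ with $Dg=A_0$.

Take $\xi=e_1+e_n$. Varying $A_0$ by $b\xi^\top$ changes $A_0^\top A_0e_1$ by $A_0^\top b+b_1\xi$ to first order. So the symbol is
$$b\longmapsto(b_2/2,\dots,b_{n-1}/2,\ b_1),$$
which is invertible.

Use linear coordinates $(t,y)$ with $t=\langle\xi,x\rangle$. By the analytic implicit function theorem, near $(0,A_0)$ the system takes the form $g_t=\Phi(x,g_y)$ with $\Phi$ analytic. The Cauchy–Kovalevskaya theorem gives an analytic solution with $g=A_0x$ on $\{t=0\}$. This solution satisfies $Dg(0)=A_0$.

By (4), $v_1$ is an eigenvector of $Dg^\top Dg$. Near $0$, its eigenvalue is close to $1$, and all other eigenvalues are close to $1/4$ or $0$. This proves claim 1. Claim 2 holds because $\ker A_0=\mathbb Re_n$.

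For claim 3, let $\mathcal D_\varepsilon$ be the law of $\varepsilon X$, with $X$ uniform on $[-1,1]^n$. Claim 1 gives $\alpha_1=1$ in both directions. Continuity gives $\alpha_2\to\|u(0)w(0)^\top\|_F=1$.

The map $X\mapsto(g(\varepsilon X)/\varepsilon,\,X_n)$ converges in $C^1$ to the invertible linear map $X\mapsto(A_0X,X_n)$. Hence the laws of the images converge in total variation. Also, $(f(\varepsilon X)-f(0))/\varepsilon$ differs by $o(1)$, uniformly, from $Df(0)X$, and therefore from a fixed linear function of that image. By Lemma C.1,
$$\varepsilon^{-2}\inf_\pi\mathbb E_{\mathcal D_\varepsilon}|f-\pi\circ g|^2\ \longrightarrow\ \inf_\pi\mathbb E\,|Df(0)X-\pi(X_1,\dots,X_{n-1})|^2=\sigma_2(0)^2/3 .$$
The variance of $f$, divided by $\varepsilon^2$, tends to $\|Df(0)\|_F^2/3$. Taking the ratio proves claim 3. ∎

### B.3 Proof of Theorem 3.4

Put $j=m-d+2\ge2$, so that $q=d+j(d-1)$. Where $\sigma_1>\sigma_2$, let $R=v_1/\sigma_1$, with a local choice of sign. Vectors act on functions as directional derivatives, so $Rf=u$. Call such a point *good* if, at that point,
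$$\operatorname{rank}D(f,Rf)\ge2d-1\qquad\text{and}\qquad\operatorname{rank}D(f,Rf,\dots,R^jf)\ge q .$$
Good points form an open set. The theorem follows from the next two lemmas.

**Lemma B.4.** *Suppose good points are dense. Then every source of width at most $m$ to which the first attack transfers on $U$ satisfies (1) on $U$.*

*Proof.* By continuity, it suffices to work near a good point around which all the spaces
$$K_i=\ker D(g,Rg,\dots,R^ig),\qquad0\le i\le j,$$
have constant dimension. Put $\rho_i=\dim K_{i-1}/K_i$ and $p=Rg/|Rg|^2$. Then $K_1=\ker D(g,p)$.

Transfer of the first attack gives $Dg^\top p=R/|R|^2=Df^\top u$. In terms of one-forms, $\langle p,dg\rangle=\langle u,df\rangle$. Taking exterior derivatives gives, for all vectors $\zeta,\zeta'$,
$$\langle\zeta p,\zeta'g\rangle-\langle\zeta'p,\zeta g\rangle=\langle\zeta u,\zeta'f\rangle-\langle\zeta'u,\zeta f\rangle. \tag{5}$$

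*Step 1: a vector $\zeta\in K_0$ lies in $K_1$ if and only if $\zeta f=\zeta u=0$.* For $\zeta\in K_0$ we have $\langle u,\zeta f\rangle=\langle p,\zeta g\rangle=0$.

If $\zeta\in K_1$, the left side of (5) vanishes. At a good point, $(\zeta'f,\zeta'u)$ ranges over $\mathbb R^d\times u^\perp$. So $\zeta u=0$ and $\zeta f\in\mathbb Ru$, which forces $\zeta f=0$.

Conversely, if $\zeta f=\zeta u=0$, then (5) gives $\zeta p\perp\operatorname{im}Dg$. Along a local fiber of $g$, the space $\operatorname{im}Dg$ is constant and contains $p$. Hence $\zeta p\in\operatorname{im}Dg$, and so $\zeta p=0$.

*Step 2: $\rho_1\le d-1$.* By Step 1, the map $\zeta\mapsto(\zeta f,\zeta u)$ embeds $K_0/K_1$ in $u^\perp\times u^\perp$. By (5), the standard symplectic form of this $(2d-2)$-dimensional space vanishes on the image. So the image has dimension at most $d-1$.

*Step 3: $\rho_1\ge\rho_2\ge\dots\ge\rho_j$.* Let $\zeta$ be a vector field with values in $K_i$, where $1\le i<j$. For $l\le i$, the Lie bracket satisfies $[\zeta,R]R^lg=\zeta R^{l+1}g$. Thus $[\zeta,R]\in K_{i-1}$, and $\zeta\mapsto[\zeta,R]$ induces an injective linear map $K_i/K_{i+1}\to K_{i-1}/K_i$ at each point.

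*Step 4: $\rho_1=\rho_2=d-1$.* By Step 1 and the constant rank theorem, $(f,Rf)$ is locally a smooth function of $(g,Rg)$. Differentiating along $R$ shows that $(f,\dots,R^jf)$ is a smooth function of $(g,\dots,R^jg)$. Therefore $q\le m+\rho_1+\dots+\rho_j$. If $\rho_2\le d-2$, the right side is at most
$$m+(d-1)+(j-1)(d-2)=q-1,$$
a contradiction.

*Step 5: conclusion.* By Steps 3 and 4, $K_0$ is spanned by $K_1$ and the brackets $[\zeta,R]$ of fields $\zeta$ in $K_1$. By Step 1, these brackets satisfy $[\zeta,R]f=\zeta u-R(\zeta f)=0$. Hence $K_0\subseteq\ker Df$.

Lemma B.1 now shows that $u$ is an eigenvector of $C(h)$. By Steps 1 and 4, $Du$ has rank $d-1$ on $K_0$. So along a fiber of $h$, the matrix $C$ is constant while $u$ covers an open subset of the sphere. Thus $C$ is scalar, and Lemma B.1 gives (1). ∎

**Lemma B.5.** *Under the hypotheses of Theorem 3.4, for almost every network almost every point is good.*

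*Proof.* Let $\mathcal O$ be the open set of tuples $(W_1,W_2,\beta,x)$ with $\sigma_1>\sigma_2$. Its complement is null, because it lies in the zero set of the discriminant of $Df\,Df^\top$, which is a nonzero analytic function.

We check that $\mathcal O$ is connected. Since $s'>0$, we may use $V=W_2\operatorname{diag}(s'(W_1x+\beta))$ as a coordinate in place of $W_2$. Then $Df=VW_1$. There are more than $d$ hidden units, so the matrices $V$ of rank $d$ form a dense connected set. For each such $V$, the linear map $W_1\mapsto VW_1$ is onto $\mathbb R^{d\times n}$. The matrices with $\sigma_1>\sigma_2$ form a connected set, as one sees by shrinking their lower singular values to zero. Hence a dense subset of $\mathcal O$ projects openly, with connected fibers, onto a connected set. So $\mathcal O$ is connected.

Each rank condition says that a sum of squared minors is nonzero. These sums do not depend on the sign of $R$, so they are analytic on $\mathcal O$. By Fubini's theorem, it now suffices to exhibit one network with one good point.

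Name $q$ of the input coordinates $t$ and $x_{a,i}$, for $1\le a\le d-1$ and $0\le i\le j$. Consider the network with $q$ active units
$$f_\varepsilon=\big(s(t+\beta_0),\ \varepsilon F_1,\dots,\varepsilon F_{d-1}\big),\qquad F_a=\sum_{i=0}^{j}s(i\,t+x_{a,i}+\beta_0).$$
As $\varepsilon\to0$, the field $R$ converges smoothly near $0$ to $R_0=\partial_t/s'(t+\beta_0)$.

The $q$ functions $s(t+\beta_0)$ and $R_0^lF_a$, for $0\le l\le j$, have independent differentials at $0$. Indeed, their Jacobian is block triangular. For each $a$, the block $[\partial R_0^lF_a/\partial x_{a,i}]_{l,i}$ is row equivalent to $[\,i^l\,s^{(l+1)}(\beta_0)\,]_{l,i}$, a Vandermonde matrix with rows scaled by nonzero numbers.

For small $\varepsilon>0$, independence persists with $R$ in place of $R_0$. This gives the second rank condition. The $2d-1$ functions with $l\le1$, including $s(t+\beta_0)$, give the first. ∎

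### B.4 Proof of Theorem 3.5

Fix a small $\delta>0$. Let $\psi$ be smooth and $1$-periodic, with $\psi'=1$ on $[\delta,1-\delta]$. On the torus $\mathbb R^d/\mathbb Z^d$, put
$$\Psi(y)=(\psi(y_1),\dots,\psi(y_d)),\qquad\Lambda(y)=1+\delta+\delta^{-1}\sum_i\big(\psi'(y_i)^2-1\big)^2 .$$
Since $\delta+t^2/\delta>t$ for every real $t$, the matrix $\Lambda I-D\Psi^\top D\Psi$ is positive definite. It therefore defines a Riemannian metric on the torus.

By Nash (1956), every compact smooth Riemannian $d$-manifold has a smooth isometric embedding in $\mathbb R^{d(3d+11)/2}$. Let $\Xi$ be such an embedding for this metric, and set $\Phi=(\Psi,\Xi)$. Then $D\Phi^\top D\Phi=\Lambda I$. For a large integer $\nu$, define
$$g(x)=\Phi(\nu f(x)).$$
This source has the stated width, and $Dg^\top Dg=\nu^2\Lambda(\nu f)\,Df^\top Df$. This proves claim 1.

Let $Y=f(x)$. Let $Y_\nu$ have the density obtained by averaging the density of $Y$ over the grid cubes of side $1/\nu$. Then $Y_\nu\to Y$ in total variation. The variable $\nu Y_\nu\bmod1$ is uniform on the torus. It is independent of $\lfloor\nu Y_\nu\rfloor/\nu$, which lies within $\sqrt d/\nu$ of $Y_\nu$. By Lemma C.1, the least risk of predicting $Y$ from $\nu Y\bmod1$ tends to $\mathbb E|Y-\mathbb EY|^2$. Since $g$ is a function of $\nu Y\bmod1$, claim 3 holds for large $\nu$.

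The two models have the same attacks, so $\alpha_2$ equals $\|\mathbb E[uw^\top]\|_F$ in both directions, where $w=D\Phi\,u/\sqrt\Lambda$. The event $\nu Y\bmod1\in[\delta,1-\delta]^d$ has probability at least $1-2d\delta-o(1)$. On this event, the first block of the unit vector $w$ is $u/\sqrt{1+\delta}$, so $|w-(u,0)|^2\le\delta$. Hence
$$|\alpha_2^{f\to g}-\alpha_2^{f\to f}|\le\mathbb E|w-(u,0)|\le\sqrt\delta+4d\delta+o(1).$$
Choosing $\delta$ small and then $\nu$ large proves claim 2. ∎

## C Auxiliary Lemma

**Lemma C.1 (Continuity of the Least Risk).** *Consider the least risk $\inf_\pi\mathbb E|Y-\pi(Z)|^2$ for random pairs $(Z,Y)$ with $|Y|\le b$. It changes by at most $4b^2\delta$ if the law of the pair changes by $\delta$ in total variation. Its square root changes by at most $\delta$ if $Y$ is moved by at most $\delta$ almost surely.*

*Proof.* Projecting a head onto the ball of radius $b$ does not increase its risk. So we may restrict to heads whose loss takes values in $[0,4b^2]$, which gives the first claim. The second claim is the triangle inequality in $L^2$. ∎
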